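\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asser}{Assertion}[section]
\newcommand{\eps}{\varepsilon}

\title{\bf\Large The Fighter Problem:\\ Should a Frailer Fighter Spend More?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Fighter problem an aircraft carrying $n$ missiles meets enemies at the epochs of a Poisson process, and maximizes the expected number it destroys in the remaining time $t$. A salvo of $j$ missiles kills with probability $a(j)$, where $a$ is strictly increasing and strictly concave with $a(0)=0$. After a miss the aircraft survives with probability $u$. Let $K_u(n,t)$ be the smallest optimal salvo. Three monotonicity properties in $n$ and $t$, known as [A], [B] and [C], have been much studied. We consider a fourth, [D]: $K_u(n,t)$ is non-increasing in $u$. We prove [D] for all $n$ and $t$ when the missiles act independently, that is, when $a(j)=1-q^j$ with $0<q<1$. For general concave $a$ we prove that no fighter spends less than the ``Invincible Fighter'' ($u=1$), but that [D] can fail. In our example a ``Frail Fighter'' ($u=0$) fires $9$ of its $12$ missiles where a sturdier one fires $10$.
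\end{abstract}

\section{Introduction}

An aircraft with a limited stock of missiles flies for a fixed time, during which enemies appear according to a Poisson process of rate one. At each encounter it fires one salvo. A salvo of $j$ missiles destroys the enemy with probability $a(j)$, where $a(0)=0$ and $a$ is strictly increasing and strictly concave. The standard example is that of \textit{Bernoulli missiles}, which miss independently with probability $q\in(0,1)$, so that $a(j)=1-q^j$. An enemy that is missed fires back, and the aircraft survives this with probability $u\in[0,1]$. The \textit{Fighter problem} is to maximize the expected number of enemies destroyed. The fighter is called \textit{Frail} if $u=0$ and \textit{Invincible} if $u=1$.

Write $K_u(n,t)$ for the smallest optimal salvo when $n$ missiles and time $t$ remain. Work on this model has centered on three possible properties:
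\begin{description}
\item[{[A]}] $K_u(n,t)$ does not increase with $t$.
\item[{[B]}] $K_u(n,t)$ does not decrease with $n$.
\item[{[C]}] $n-K_u(n,t)$ does not decrease with $n$.
\end{description}
They originate in the Bomber problem, where the aim is only to survive. For that problem see \citet{Klinger68} and \citet{Samuel70}, and for counterexamples to [B] in discrete time see \citet{Kamihigashi17}. The Invincible Fighter is a form of the investment model of \citet{Derman75}. The Fighter with continuous ammunition is treated by \citet{Shepp91} for an infinite horizon, and by \citet{Bartroff10} for a finite one. For the present discrete model, \citet{BSC11} prove [C] for every $u$, [A] for $u=0$ and $u=1$, and [B] for $u=1$. They also show that [B] fails for $u=0$ with Bernoulli missiles and $q=1/2$. \citet{Krieger13} study offline versions, and \citet{Weber13} surveys the subject.

Each of [A], [B] and [C] concerns one fighter in different states. Since the Frail and Invincible Fighters are the two ends of a family, one can also compare different fighters in the same state. A miss is more dangerous for a frailer fighter, which suggests
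\begin{description}
\item[{[D]}] $K_u(n,t)$ does not increase with $u$.
\end{description}
We know of no earlier study of [D]. The argument just given for it is incomplete, because lowering $u$ also makes every later miss more dangerous, and that is a reason to save missiles. Indeed, the marginal value of a saved missile can move in either direction with $u$; see the remark in Section~\ref{sec:counter}. Nor can a proof rest on concavity or log-concavity of the value in $n$, which is the usual route to the false property [B].

Our main result, Theorem~\ref{thm:D}, is that [D] holds for Bernoulli missiles, for all $q$, $n$ and $t$. Section~\ref{sec:model} sets up the recursion and reduces [D] to the monotonicity of a normalized marginal value. In Section~\ref{sec:inv} we show that $K_1(n,t)\le K_u(n,t)$ for every concave $a$. Section~\ref{sec:D} proves the main result. In Section~\ref{sec:counter} we show that concavity of $a$ alone does not give [D].

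\section{The Model}\label{sec:model}

We follow the notation of \citet{BSC11}, and display $u$ only when two of its values are compared. Put
\[
\eps=1-u,\qquad b(j)=1-a(j),\qquad c(j)=1-\eps b(j),\qquad d(j)=a(j)-a(j-1).
\]
Thus $c(j)\ge a(j)$ is the probability of surviving an encounter at which $j$ missiles are fired, and $d$ is decreasing. Let $X$ be exponential with mean one. For a bounded measurable function $f$ of $t\in\mathbb R$ write
\begin{equation}\label{star}
f^*(t)=Ef(t-X)=e^{-t}\int_{-\infty}^t f(v)e^v\,dv .
\end{equation}

Let $N(n,t)$ be the optimal expected number of kills when an enemy is present. We set $N(0,t)=0$, and $N(n,t)=0$ for $t<0$. For $n\ge1$ and $t\ge0$,
\begin{equation}\label{dp}
N(n,t)=\max_{1\le j\le n}N_n(j,t),\qquad N_n(j,t)=a(j)+c(j)N^*(n-j,t).
\end{equation}
The smallest maximizer is $K(n,t)$, and $K(0,t)=0$. By induction, $N(n,t)$ lies in $[0,n]$, is continuous on $t\ge0$, and is non-decreasing in each of $n$, $t$ and $u$. In particular $N^*\le N$, so that $N(n,t)\ge N_n(j,t)$ holds for $j=0$ as well.

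The only earlier result we use is [C]: for all $u\in[0,1]$ and $t\ge0$, the sequence $n-K(n,t)$ is non-decreasing \citep[Theorem~3.1]{BSC11}.

Define
\[
D(n,t)=N(n,t)-N(n-1,t),\qquad V(n,t)=1+\eps N(n,t).
\]
Their averages \eqref{star} are $D^*(n,t)$ and $V^*(n,t)$. We often omit the time argument when it is $t$ throughout a formula.

\begin{lem}\label{lem:bounds}
Let $n\ge1$ and $t\ge0$, and put
\begin{equation}\label{ks}
k=K(n,t),\quad s=n-k,\qquad k'=K(n-1,t),\quad s'=n-1-k'.
\end{equation}
Then $s'\le s$, and
\begin{align}
D(n)&\le d(k)V^*(s), & D(n)&\le c(k)D^*(s)\quad\text{if } s\ge1,\label{up}\\
D(n)&\ge d(k'+1)V^*(s'), & D(n)&\ge c(k')D^*(s'+1).\label{low}
\end{align}
\end{lem}

\begin{proof}
The inequality $s'\le s$ is [C]. From \eqref{dp},
\begin{align*}
N_n(j)-N_{n-1}(j-1)&=d(j)V^*(n-j),\\
N_n(j)-N_{n-1}(j)&=c(j)D^*(n-j).
\end{align*}
Taking $j=k$ in both gives \eqref{up}. Taking $j=k'+1$ in the first and $j=k'$ in the second gives \eqref{low}.
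\end{proof}

For $0\le i\le m$ let
\[
Q_u(i,m,t)=\frac{N_u^*(m,t)-N_u^*(i,t)}{V_u^*(m,t)}.
\]

\begin{lem}\label{lem:crit}
Let $u\le u'$ and $t\ge0$. If $Q_u(i,m,t)\le Q_{u'}(i,m,t)$ for all $i\le m$, then $K_{u'}(n,t)\le K_u(n,t)$ for all $n$.
\end{lem}

\begin{proof}
For $j<j'\le n$,
\[
N_n(j)-N_n(j')=V^*(n-j)\bigl[c(j')\,Q(n-j',n-j)-a(j')+a(j)\bigr].
\]
Take $j=K_u(n,t)$. The bracket is non-negative at $u$. Both $c(j')$ and $Q$ are non-negative and at least as large at $u'$, so the bracket is non-negative at $u'$ too. Hence at $u'$ no salvo larger than $j$ is strictly better than $j$.
\end{proof}

\section{Comparison with the Invincible Fighter}\label{sec:inv}

\begin{thm}\label{thm:inv}
For every strictly increasing, strictly concave $a$, we have $K_1(n,t)\le K_u(n,t)$ for all $u\in[0,1]$, $n\ge1$ and $t\ge0$.
\end{thm}

\begin{proof}
We show by induction on $n$ that
\begin{equation}\label{invD}
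D_u(n,t)\le V_u^*(n,t)\,D_1(m,t)\qquad\text{for } 1\le m\le n \text{ and all } t.
\end{equation}
Since $V_u^*(n,t)$ is non-decreasing in $t$, averaging \eqref{invD} gives
\begin{equation}\label{invDs}
D_u^*(n,t)\le V_u^*(n,t)\,D_1^*(m,t).
\end{equation}

Let $t\ge0$, $k=K_u(n,t)$, $s=n-k$ and $\ell=K_1(m-1,t)$. If $\ell<k$, as is always the case for $n=1$, then Lemma~\ref{lem:bounds} gives
\[
D_u(n)\le d(k)V_u^*(s)\le d(\ell+1)V_u^*(n)\le D_1(m)V_u^*(n).
\]
If $\ell\ge k$, then $1\le m-\ell\le s<n$. By Lemma~\ref{lem:bounds} and \eqref{invDs} for $s$,
\[
D_u(n)\le D_u^*(s)\le V_u^*(s)D_1^*(m-\ell)\le V_u^*(n)D_1(m).
\]
This proves \eqref{invD}. Now \eqref{invDs} yields
\[
Q_u(i,m)\le\sum_{h=i+1}^m\frac{D_u^*(h)}{V_u^*(h)}\le\sum_{h=i+1}^m D_1^*(h)=Q_1(i,m),
\]
and Lemma~\ref{lem:crit} applies.
\end{proof}

\section{Proof of [D] for Bernoulli Missiles}\label{sec:D}

In this section $a(j)=1-q^j$, $p=1-q$ and $\theta=q/p$, so that
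\begin{equation}\label{geom}
b(j)=\theta\, d(j),\qquad j\ge1.
\end{equation}
In the four lemmas below $u<1$ is fixed. Since $1+\eps N_n(j)=\eps+c(j)V^*(n-j)$, the recursion \eqref{dp} becomes
\begin{equation}\label{mult}
V(n,t)=\eps+S(n,t),\qquad S(n,t)=\max_{1\le j\le n}c(j)V^*(n-j,t),
\end{equation}
for $n\ge1$ and $t\ge0$, with the same maximizers.

We need two facts about \eqref{star}, for bounded functions with $g>0$. First,
\begin{equation}\label{avg}
\text{if $f/g$ is non-decreasing, then so is $f^*/g^*$,}
\end{equation}
because $f^*(t)/g^*(t)$ is the mean of $f/g$ over $(-\infty,t]$ with the fixed weight $e^vg(v)$. Second, by Chebyshev's covariance inequality,
\begin{equation}\label{cheb}
(gfh)^*\,g^*\ge(gf)^*(gh)^*\qquad\text{if $f$ and $h$ are non-decreasing.}
\end{equation}

We also need [A]. The published proofs known to us cover $u=0$ and $u=1$, so we include one. It applies to \eqref{mult} the ratio argument of \citet{Samuel70} and \citet[Section~5]{BSC11}.

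\begin{lem}\label{lem:time}
For $n\ge1$, the functions $V(n,t)/V(n-1,t)$, $V^*(n,t)/V^*(n-1,t)$ and $D(n,t)$ are non-decreasing in $t\in\mathbb R$. On $t\ge0$, $K(n,t)$ is non-increasing and right continuous.
\end{lem}

\begin{proof}
Monotonicity of the first function implies that of the second by \eqref{avg}. It implies that of the third because $\eps D(n)=V(n-1)\,[V(n)/V(n-1)-1]$. The case $n=1$ is clear, so let $n\ge2$ and assume the lemma for smaller indices.

For $1\le j<j'\le n$ the ratio $V^*(n-j)/V^*(n-j')$ is non-decreasing in $t$. By \eqref{mult}, once $j$ is at least as good as $j'$ it remains so as $t$ grows. Hence $K(n,\cdot)$ is non-increasing. Its right limit at $t$ is optimal at $t$ by continuity, and therefore equals $K(n,t)$.

The half-line $t\ge0$ thus splits into finitely many intervals on which the integers \eqref{ks} are constant. On each of them
\begin{equation}\label{R}
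R=\frac{S(n)}{S(n-1)}=\frac{c(k)V^*(s)}{c(k')V^*(s')}\ge1
\end{equation}
is non-decreasing, since $s'\le s<n$. Being continuous, $R$ is non-decreasing on $t\ge0$. So is
\[
\frac{V(n)}{V(n-1)}=1+(R-1)\,\frac{S(n-1)}{\eps+S(n-1)},
\]
and the left side equals $1$ for $t<0$.
\end{proof}

The next lemma limits how far $N(n,t)$ can be from concave in $n$. It is needed at the states where [B] fails.

\begin{lem}\label{lem:conc}
If $1\le m\le n$, then $D(n,t)\le D(m,t)/p$ and $D^*(n,t)\le D^*(m,t)/p$ for all $t$.
\end{lem}

\begin{proof}
The second inequality is the average of the first, which we prove by induction on $n$. We may take $m<n$ and $t\ge0$. Let $k=K(n,t)$, $s=n-k$, $\ell=K(m-1,t)$ and $\sigma=m-1-\ell$. By [C], $\sigma\le s$.

If $s\ge m$, then \eqref{up}, Lemma~\ref{lem:time} and the induction hypothesis give
\[
D(n)\le D^*(s)\le D(s)\le D(m)/p.
\]
If $\ell\ge k$, then $\sigma+1\le s$, and
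\[
D(n)\le c(k)D^*(s)\le c(\ell)D^*(\sigma+1)/p\le D(m)/p,
\]
the last step by \eqref{low}.

In the remaining case $s<m$ and $\ell<k$. By \eqref{up} and \eqref{low},
\[
D(n)\le d(\ell+1)V^*(s)\le D(m)+\eps\, d(\ell+1)\sum_{i=\sigma+1}^sD^*(i).
\]
The sum has $s-\sigma\le\ell$ terms, so we may assume $\ell\ge1$. Each term is at most $D^*(\sigma+1)/p\le D(m)/(p\,c(\ell))$. Moreover
\[
\ell\, d(\ell+1)=\ell pq^\ell\le q(1-q^\ell)\le q\,c(\ell).
\]
Hence $D(n)\le(1+q/p)D(m)=D(m)/p$.
\end{proof}

We now vary $u$. Let $\partial$ denote the right derivative with respect to $u$. By induction in \eqref{dp}, $N(n,t)$ is Lipschitz in $u\in[0,1]$ with a constant depending only on $n$, and $\partial N(n,t)$ exists for $u<1$. Here $\partial N^*=(\partial N)^*$ by dominated convergence, and $\partial N(n,t)$ is the largest of the numbers $\partial N_n(j,t)$ over the optimal $j$. Put
\[
Z(n,t)=1+\eps^2\,\partial N(n,t)\ge1 .
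\]
Then $Z=1$ if $n=0$ or $t<0$. Otherwise, differentiating \eqref{dp} gives
\begin{equation}\label{Zrec}
Z(n)=\max_{j\ \text{optimal}}Z_n(j),\qquad Z_n(j)=c(j)Z^*(n-j)+\eps b(j)V^*(n-j).
\end{equation}

We shall bound $Z$ from below in terms of $D$ and of
\[
\Pi(n,t)=N(n,t)-N^*(n,t)\ge0,
\]
the gain from having an enemy present now. With $k$ and $s$ as in \eqref{ks}, we have $N(n,v)\ge a(k)+c(k)N^*(s,v)$ for every $v\ge0$, with equality at $v=t$. Averaging over $v=t-X$ and subtracting from the equality, we obtain
\begin{equation}\label{delay}
\Pi(n,t)\le a(k)e^{-t}+c(k)\Pi^*(s,t).
\end{equation}

\begin{lem}\label{lem:Z}
For $n\ge1$, $t\ge0$ and $k=K(n,t)$,
\begin{align}
Z(n)&\ge\theta D(n)V(n)+c(k)\Pi(n),\label{La}\\
Z^*(n)&\ge e^{-t}+\Pi^*(n)+\frac{\theta D^*(n)V^*(n)^2}{V^*(n)+\eps\theta D^*(n)}.\label{Lb}
\end{align}
\end{lem}

\begin{proof}
We use induction on $n$. Let $s=n-k$ and $y=\theta D(n)$. By \eqref{up} and \eqref{geom}, $y\le b(k)V^*(s)$.

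Suppose $s\ge1$. Then also $\theta D^*(s)\ge y/c(k)$. The fraction in \eqref{Lb} increases with $D^*$, so at the index $s$ it is at least
\[
\frac{yV^*(s)^2}{c(k)V^*(s)+\eps y}\ge yV^*(s).
\]
Using \eqref{Zrec}, then \eqref{Lb} for $s$, and finally \eqref{delay} and \eqref{mult}, we get
\[
Z(n)\ge c(k)\bigl[e^{-t}+\Pi^*(s)\bigr]+y\bigl[c(k)V^*(s)+\eps\bigr]\ge\Pi(n)+yV(n).
\]

For the rest of the proof abbreviate $a(n),b(n),c(n)$ to $a,b,c$. If $s=0$, as is always the case for $n=1$, then $y\le b$ and $V(n)=1+\eps a$. Hence
\[
Z(n)-yV(n)\ge1-b(1+\eps a)=ac,
\]
while $\Pi(n)\le ae^{-t}$ by \eqref{delay}.

In both cases \eqref{La} holds, and so does
\[
Z(n)\ge\theta D(n)V(n)+\Pi(n)-a(e^{-t}-c)^+.
\]
At negative times $Z=1$ and $D=\Pi=0$. Averaging, and omitting the index $n$, we find
\begin{equation}\label{Zavg}
Z^*\ge e^{-t}+\Pi^*+\theta(DV)^*-ae^{-t}\int_0^t(1-ce^v)^+\,dv .
\end{equation}

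Let $w=1-e^{-t}$, and let $X'$ be an independent copy of $X$. Then
\[
(DV)^*-D^*V^*=E\bigl[\{D(t-X)-D(t-X')\}\{V(t-X)-V(t-X')\};\,X<X'\bigr].
\]
The integrand is non-negative by Lemma~\ref{lem:time}. At non-negative times $\theta D\ge\theta d(n)=b$ by \eqref{low}, and $V\ge1+\eps a$. Keeping only the event $X\le t<X'$, we obtain
\begin{equation}\label{cov}
\theta(DV)^*\ge\theta D^*V^*+\eps ab\,we^{-t}.
\end{equation}
Next, for $v\ge0$,
\begin{align*}
1-ce^v&=\eps be^{-v}+(1-e^{-v})(1-c-ce^v)\\
&\le\eps be^{-v}+(1-2c)^+(1-e^{-v}),
\end{align*}
and $e^{-t}\int_0^t(1-e^{-v})\,dv\le\int_0^te^{-v}(1-e^{-v})\,dv=w^2/2$. Also $a(1-2c)^+\le\eps b^2$, because $c<1/2$ forces $a<b$, and $1-2c\le\eps b$. So the term subtracted in \eqref{Zavg} is at most $\eps ab\,we^{-t}+\eps b^2w^2/2$. Together with \eqref{cov} this gives
\[
Z^*\ge e^{-t}+\Pi^*+zV^*-\tfrac12\eps b^2w^2,\qquad\text{where } z=\theta D^*\ge bw.
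\]
Finally,
\[
zV^*-\frac{z(V^*)^2}{V^*+\eps z}=\frac{\eps z^2V^*}{V^*+\eps z}\ge\frac{\eps z^2}{1+\eps z}\ge\frac{\eps b^2w^2}{1+\eps bw}\ge\tfrac12\eps b^2w^2,
\]
which proves \eqref{Lb}.
\end{proof}

Let $\Gamma(n,t)=Z^*(n,t)/V^*(n,t)$. Part (ii) of the next lemma is the differential form of the condition in Lemma~\ref{lem:crit}. Part (i) lets us carry it through the average \eqref{star}.

\begin{lem}\label{lem:main}
For every $n\ge1$:
\begin{enumerate}
\item[(i)] $(Z(n,t)-1)/V(n,t)$ and $(Z^*(n,t)-1)/V^*(n,t)$ are non-decreasing in $t\in\mathbb R$;
\item[(ii)] $\Gamma(i,t)-\Gamma(m,t)\le V^*(m,t)/V^*(i,t)-1$ for $0\le i\le m\le n$ and $t\ge0$.
\end{enumerate}
\end{lem}

\begin{proof}
For numbers $x_h\ge1$ we have $\sum(x_h-1)\le\prod x_h-1$, so it suffices to prove (ii) for $i=m-1$. For $n=1$ we have $Z(1)=Z^*(1)=1$, and (ii) reads $1-1/V^*(1)\le V^*(1)-1$, which is true. Let $n\ge2$, and assume the lemma for smaller indices. We use the notation \eqref{ks} and \eqref{R}.

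\medskip\noindent\textit{Step 1: the maximum in \eqref{Zrec} is attained at $j=k$.}
We have
\[
\frac{Z_n(j)}{c(j)V^*(n-j)}=\Gamma(n-j)+\frac1{c(j)}-1 .
\]
If $j<j'$ are both optimal, the denominators on the left agree, and (ii) for $n-1$ gives
\[
\Gamma(n-j')-\Gamma(n-j)\le\frac{c(j')}{c(j)}-1\le\frac1{c(j)}-\frac1{c(j')}.
\]
Thus $Z_n(j')\le Z_n(j)$. The same argument applies with $n-1$ missiles. Writing $G=Z/S$, we conclude that
\begin{equation}\label{G}
G(n)=\Gamma(s)+\frac1{c(k)}-1,\qquad G(n-1)=\Gamma(s')+\frac1{c(k')}-1 .
\end{equation}

\medskip\noindent\textit{Step 2: proof of (i).}
On an interval where $k$ is constant,
\[
\frac{Z(n)-1}{V(n)}=\frac{c(k)V^*(s)}{\eps+c(k)V^*(s)}\cdot\frac{Z^*(s)-1}{V^*(s)}+\eps b(k)\,\frac{V^*(s)-1}{\eps+c(k)V^*(s)} .
\]
The three fractions on the right are non-negative and non-decreasing in $t$. At a jump of $K(n,\cdot)$, the salvo used just to the left is still optimal, so by \eqref{Zrec} $Z(n,\cdot)$ can only jump upward. For $t<0$ the ratio $(Z(n)-1)/V(n)$ is zero. This proves the first half of (i), and \eqref{avg} gives the second.

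\medskip\noindent\textit{Step 3: for $t\ge0$,}
\begin{equation}\label{Gdiff}
G(n-1)-G(n)\le(R-1)\bigl[1+\theta(1-1/R)\bigr].
\end{equation}
By [C], $k'\ge k-1$. If $k'=k-1$, then $s'=s$ and $R=c(k)/c(k-1)$, and the left side of \eqref{Gdiff} is $(R-1)/c(k)$. By \eqref{geom}, $1+\theta(1-1/R)=1+\eps b(k)/c(k)=1/c(k)$, so equality holds.

If $k'\ge k$, put
\[
r=\frac{V^*(s)}{V^*(s-1)},\qquad r'=\frac{V^*(s-1)}{V^*(s')},\qquad \rho=\frac{c(k')}{c(k)},
\]
so that $R=rr'/\rho$. With $n-1$ missiles the salvo $k'$ is at least as good as $k$, and hence $1\le r'\le\rho$. Apply (ii) to the pairs $(s-1,s)$ and $(s',s-1)$, and note that $1/c(k)-1/c(k')\ge\rho-1$. Then \eqref{G} gives
\begin{align}
G(n-1)-G(n)&\le(r-1)+(r'-1)-(\rho-1)\nonumber\\
&=R-1+\frac{r-\rho}{\rho}\,(\rho-r').\label{excess}
\end{align}
This implies \eqref{Gdiff} unless $r>\rho>r'$. In that case $k'>k$, so $s'\le s-2$, and also $R>r'$. By Lemma~\ref{lem:conc},
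\[
r-1=\frac{\eps D^*(s)}{V^*(s-1)}\le\frac{\eps D^*(s-1)}{pV^*(s-1)}\le\frac{1-1/r'}{p}.
\]
Since $r'-1\ge1-1/r'$ and $1/p-1=\theta$, it follows that
\[
\rho-r'<r-r'\le\theta(1-1/r')\le\theta(1-1/R).
\]
Moreover $(r-\rho)/\rho=R/r'-1\le R-1$. Substituting these two bounds in \eqref{excess} proves \eqref{Gdiff}.

\medskip\noindent\textit{Step 4: proof of (ii).}
Because $S(n)-S(n-1)=\eps D(n)$, \eqref{Gdiff} yields
\begin{align*}
Z(n)-Z(n-1)&=\eps D(n)G(n)-S(n-1)\bigl[G(n-1)-G(n)\bigr]\\
&\ge\eps D(n)\left[\frac{Z(n)-\eps\theta D(n)}{S(n)}-1\right].
\end{align*}
Recall that $V(n)=\eps+S(n)$ and $S(n)=c(k)V^*(s)\le c(k)V^*(n)$. Omitting the index $n$, we have by \eqref{La}
\[
\frac{Z-\eps\theta D}{S}-\frac ZV=\frac{\eps(Z-\theta DV)}{SV}\ge\frac{\eps\Pi}{V^*V}=\frac1{V^*}-\frac1V .
\]
Apply the last two displays at a time $v\in[0,t]$, and use $V^*(n,v)\le V^*(n,t)$. This gives
\begin{equation}\label{point}
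Z(n,v)-Z(n-1,v)\ge\eps D(n,v)\left[\frac{Z(n,v)-1}{V(n,v)}+\frac1{V^*(n,t)}-1\right].
\end{equation}
For $v<0$ both sides vanish. Average \eqref{point} over $v=t-X$, and use \eqref{cheb} with
\[
g=V(n),\qquad f=\frac{\eps D(n)}{V(n)}=1-\frac{V(n-1)}{V(n)},\qquad h=\frac{Z(n)-1}{V(n)} .
\]
Here $f$ is non-decreasing by Lemma~\ref{lem:time}, and $h$ by Step~2. The result is
\begin{align*}
Z^*(n)-Z^*(n-1)&\ge\eps D^*(n)\left[\frac{Z^*(n)-1}{V^*(n)}+\frac1{V^*(n)}-1\right]\\
&=\bigl[V^*(n)-V^*(n-1)\bigr]\bigl[\Gamma(n)-1\bigr].
\end{align*}
On substituting $Z^*=\Gamma V^*$, this becomes $\Gamma(n-1)-\Gamma(n)\le V^*(n)/V^*(n-1)-1$, which completes the induction.
\end{proof}

\begin{thm}\label{thm:D}
Let $a(j)=1-q^j$ with $0<q<1$. Then [D] holds: $K_{u'}(n,t)\le K_u(n,t)$ whenever $0\le u\le u'\le1$, $n\ge1$ and $t\ge0$.
\end{thm}

\begin{proof}
Fix $t$ and $i\le m$. For $u<1$ we have $Q(i,m)=[1-V^*(i)/V^*(m)]/\eps$. Also $\eps\,\partial V^*=Z^*-V^*$, that is, $\eps\,\partial\log V^*=\Gamma-1$. Therefore
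\[
\eps^2\,\partial Q(i,m)=\frac{V^*(i)}{V^*(m)}\left[\frac{V^*(m)}{V^*(i)}-1-\Gamma(i)+\Gamma(m)\right]\ge0
\]
by Lemma~\ref{lem:main}. The function $u\mapsto Q_u(i,m,t)$ is continuous on $[0,1]$ and has a non-negative right derivative at every point of $[0,1)$, so it is non-decreasing. The theorem follows from Lemma~\ref{lem:crit}.
\end{proof}

\noindent\textbf{Remark.} By [C] and Theorem~\ref{thm:D}, for Bernoulli missiles the number saved, $n-K_u(n,t)$, is non-decreasing in both $n$ and $u$. Suppose two fighters start with the same stock, meet enemies at the same times, and follow their policies $K_u$. Then, as long as both are flying, the frailer one never has more missiles left than the other.

\section{Counterexample to [D] for General Kill Probabilities}\label{sec:counter}

Define $M(0)=0$ and
\begin{equation}\label{M}
M(n)=\max_{1\le j\le n}\{a(j)+c(j)M(n-j)\}.
\end{equation}
Thus $M(n)$ is the best value of a \textit{plan}, a list of salvos with sum $n$, against an unending stream of enemies. By induction and dominated convergence, $N_n(j,t)\to a(j)+c(j)M(n-j)$ as $t\to\infty$. If the maximizer in \eqref{M} is unique, it therefore equals $K(n,t)$ for all large $t$.

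\begin{asser}\label{ass:counter}
There are a strictly increasing, strictly concave sequence of probabilities $a$ with $a(0)=0$, and a number $u_0\in(0,1)$, such that
\[
K_0(12,t)=9\qquad\text{and}\qquad K_{u_0}(12,t)=10
\]
for all sufficiently large $t$.
\end{asser}

\begin{proof}
We start from the weakly concave sequence with $a(0)=0$,
\[
a(j)=\frac{j+5}{15}\quad(1\le j\le9),\qquad a(j)=\alpha=\frac{1736}{1755}\quad(j\ge10).
\]
For $u=0$, \eqref{M} reads $M(n)=\max_j a(j)[1+M(n-j)]$, and gives the following values. Each maximizer is unique.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|cccccc}
n&1&2&3&4&5&6\le n\le11\\ \hline
\text{maximizer}&1&1&2&3&4&n-2\\
M(n)&\frac25&\frac{14}{25}&\frac{49}{75}&\frac{56}{75}&\frac{21}{25}&\frac{13(n+3)}{125}
\end{array}
\]
For $n=12$ the salvos $9$ and $10$ both give $1736/1125=1.543\ldots$, and every other salvo gives less than $1.52$. So at $u=0$ exactly two plans are optimal, namely $(9,2,1)$ and $(10,1,1)$.

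A plan $(x,y,z)$ has value $a(x)+c(x)[a(y)+c(y)a(z)]$, whose derivative in $u$ at $u=0$ is
\[
b(x)a(y)[1+a(z)]+a(x)b(y)a(z).
\]
This equals $10647/43875$ for $(9,2,1)$ and $10682/43875$ for $(10,1,1)$. Hence we can fix a small $u_0>0$ at which $(10,1,1)$ is the only optimal plan.

Now decrease $\alpha$ slightly. Then $(9,2,1)$ becomes the only optimal plan at $u=0$, while $(10,1,1)$ remains the only one at $u_0$. Both statements persist when $a(j)$ is replaced by $(1-\eta)a(j)+\eta(1-2^{-j})$ with $\eta>0$ small enough, and this sequence is strictly increasing and strictly concave.
\end{proof}

In the example the Frail Fighter moves a missile from the first encounter to the second, which improves its chance of surviving both. By Theorem~\ref{thm:inv}, no such reversal is possible with $u_0=1$.

\medskip\noindent\textbf{Remark.} The proof of Theorem~\ref{thm:D} shows that, for Bernoulli missiles, $D^*(n,t)/V^*(n,t)$ is non-decreasing in $u$. The denominator cannot be dropped. For $q=1/2$ and small $u$, the plans $(1,1)$ and $(2,1)$ are optimal in \eqref{M} for $n=2$ and $n=3$, so that
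\[
\lim_{t\to\infty}D^*(2,t)=\frac{1+u}4,\qquad \lim_{t\to\infty}D^*(3,t)=\frac{3-u}8 .
\]
The second missile is thus worth more to the sturdier fighter, and the third to the frailer one.

\medskip
We have not determined which other sequences $a$ satisfy [D]. Our proof uses \eqref{geom} in both directions, as $b\ge\theta d$ in Lemma~\ref{lem:Z} and as $b\le\theta d$ in Step~3 of Lemma~\ref{lem:main}.

\end{document}
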